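# Learning in Proportional Allocation Auctions with Private α-Fair Valuations: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kelly mechanism divides a resource in proportion to the bids. We study its repeated version when valuations are private and are redrawn in every round from a finite, possibly correlated prior. Agents pay their bids, which lie between a positive minimum and a budget. Valuations are α-fair, with α in a fixed finite set $A$, and we classify all such sets. Suppose that $\min A\ge 1/2$, or that $A$ has at most one element other than $1$. Then the Bayes–Nash equilibrium is unique, and online gradient descent with personalized learning rates converges to it almost surely. It needs polynomially many rounds when the parameters of the game are polynomially bounded. For every other $A$, there can be exponentially many equilibria, and finding one to constant accuracy is PPAD-hard with a constant number of agents. In particular, logarithmic bidders are the only other α-fair bidders that can always be mixed with linear ones. For general concave valuations with type-dependent bid ranges, PPAD-hardness at inverse-polynomial accuracy already holds for two agents with independent types.

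## I. Introduction

In the Kelly mechanism [1], each agent pays its bid and receives a proportional share of a divisible resource. When valuations are concave and commonly known, the induced game has a unique Nash equilibrium, which attains at least $3/4$ of the optimal welfare [2]. Weaker guarantees hold at Bayes–Nash equilibria with independent private valuations [3]. Equilibrium predictions of this kind are useful if agents with little information can reach an equilibrium by repeated bidding.

For fixed valuations, much is known. Even-Dar, Mansour and Nadav [4] analyzed no-regret learning with linear valuations. Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini [5] derived logarithmic valuations from wireless network slicing and proved convergence of gradient, dual averaging and best-response dynamics. They proposed α-fair valuations as a next step. Ghosh [6] proved convergence of continuous best-response dynamics for all strictly increasing concave valuations.

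In the slicing model of [5], however, a tenant's valuation is determined by the users it serves. This load is private, changes between rounds, and may be correlated with the loads of other tenants. A tenant must then learn one bid for each of its private states, and the relevant target is a Bayes–Nash equilibrium (BNE).

The closest result for that setting is due to Ewerhart and Quartieri [7]. They prove uniqueness in contests with correlated private values, which correspond to linear valuations. BNE are PPAD-hard in some other auction models, such as first-price auctions with subjective priors [8]. To our knowledge, neither the learning problem nor the computational problem has been settled for the Kelly mechanism with private nonlinear valuations.

### A. Contributions

Let $A\subset[0,\infty)$ be the finite nonempty set of fairness parameters in use. Here $0$ stands for linear and $1$ for logarithmic valuations. Call $A$ **compatible** if

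$$\min A\ge \tfrac12\qquad\text{or}\qquad |A\setminus\{1\}|\le 1 .$$

For finite type spaces, payments equal to bids, and compact ranges of positive bids, we prove the following.

1. If $A$ is compatible, the BNE is unique under every prior. Online gradient descent (OGD) converges to it at a rate that is polynomial in the size and numerical range of the game (Theorem 1).
2. If $A$ is not compatible, correlated priors can produce exponentially many BNE. Finding a BNE to constant accuracy is then PPAD-hard (Theorem 2).
3. For general concave valuations and type-dependent bid ranges, finding a BNE to inverse-polynomial accuracy is PPAD-hard with two agents and independent uniform types (Theorem 3).

For example, $\{0,1\}$, $\{1/4,1\}$, $\{1/2,1,2\}$ and all singletons are compatible. The sets $\{0,2\}$, $\{0,0.99\}$ and $\{0.49,0.51\}$ are not. Thus, for each $A$, either OGD learns the equilibrium efficiently, or no algorithm does under the usual hardness assumption on PPAD.

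**The role of logarithmic valuations.** For $\min A\ge 1/2$, the proof rests on diagonal dominance. The case $A=\{\alpha,1\}$ with $\alpha<1/2$ needs a different argument, since agents with parameter $\alpha$ can overreact to their opponents. We construct a Lyapunov function that is quadratic in their bids and cubic in the bids of the logarithmic agents.

**The source of hardness.** An agent with parameter $\alpha$ and a small share weighs a round with total bid $S$ by about $S^{\alpha-1}$. Agents with different parameters therefore disagree on the importance of crowded rounds. A prior can use this disagreement to make influence travel in one direction around a cycle. A parameter below $1/2$ amplifies signals, and any larger parameter except $1$ can close the cycle. This is enough to simulate circuits.

### B. Paper outline

Section II defines the game. Section III states the results and proves convergence. Section IV concludes. The two reductions are in the supplementary material.

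## II. Problem Formulation

**Types.** There are $n$ agents. Each has a finite set of types, and $\Theta$ is the disjoint union of these sets. A *state* $\omega\subseteq\Theta$ contains at most one type of each agent. An agent with no type in $\omega$ is idle and does not bid. The prior $\pi$ is given on an explicit list $\Omega$ of states. We write $\pi_\theta=\sum_{\omega\ni\theta}\pi_\omega>0$, and $\mathbb E_\theta$ for the expectation given $\theta\in\omega$. An agent observes only its own type.

**Bidding.** Type $\theta$ bids $z_\theta\in\mathcal R_\theta=[\epsilon_\theta,c_\theta]$, where $\epsilon_\theta>0$ is its minimum bid and $c_\theta$ its budget. Let $\mathcal R=\prod_\theta\mathcal R_\theta$.

**Allocation.** Given a reservation parameter $\delta\ge0$, put, for $\theta\in\omega$,

$$S_\omega=\delta+\sum_{\theta'\in\omega}z_{\theta'},\qquad s_{\theta\omega}=S_\omega-z_\theta,\qquad x_{\theta\omega}=z_\theta/S_\omega .$$

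We require $s_{\theta\omega}>0$, so either $\delta>0$ or every state has at least two types. The utility of type $\theta$ is

$$\varphi_\theta(z)=\mathbb E_\theta[V_\theta(x_{\theta\omega})]-z_\theta .$$

**Definition 1.** The game is an *$A$-game* if $V_\theta=a_\theta U_{\alpha_\theta}$ with $a_\theta>0$ and $\alpha_\theta\in A$ for all $\theta$. Here $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$, and $U_1=\ln$ [9].

**Definition 2.** A profile $z\in\mathcal R$ is a *$\tau$-BNE* if $\varphi_\theta(y,z_{-\theta})\le\varphi_\theta(z)+\tau$ for all $\theta$ and all $y\in\mathcal R_\theta$. A BNE is a $0$-BNE.

In an $A$-game, the derivative of $\varphi_\theta$ in $z_\theta$ is $v_\theta=M_\theta-1$, where

$$M_\theta=\mathbb E_\theta[\mu_{\theta\omega}],\qquad \mu_{\theta\omega}=a_\theta\,x_{\theta\omega}^{-\alpha_\theta}\,\frac{1-x_{\theta\omega}}{S_\omega}=a_\theta\, z_\theta^{-\alpha_\theta}s_{\theta\omega}S_\omega^{\alpha_\theta-2}.$$

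Logarithmic differentiation gives

$$d\ln\mu_{\theta\omega}=-D_{\theta\omega}\,d\ln z_\theta+(D_{\theta\omega}-1)\,d\ln s_{\theta\omega},\qquad D_{\theta\omega}=\alpha_\theta(1-x_{\theta\omega})+2x_{\theta\omega},\tag{1}$$

and

$$d\ln M_\theta=\sum_{\omega\ni\theta}w_{\theta\omega}\,d\ln\mu_{\theta\omega},\qquad w_{\theta\omega}=\frac{\pi_\omega\mu_{\theta\omega}}{\pi_\theta M_\theta},\qquad\sum_{\omega\ni\theta}w_{\theta\omega}=1 .\tag{2}$$

Since $D_{\theta\omega}\ge 2x_{\theta\omega}>0$, each utility is strongly concave in the type's own bid. Best responses are therefore pure, unique and continuous, and a BNE $z^*$ exists by Brouwer's theorem. It is characterized by

$$v_\theta(z^*)\,(y-z^*_\theta)\le0\qquad\text{for all }\theta\text{ and all }y\in\mathcal R_\theta .\tag{3}$$

**Notation.** For $\Lambda\ge2$, an $A$-game is *$\Lambda$-bounded* if:

- $|\Theta|$, $|\Omega|$ and $\delta$ are at most $\Lambda$;
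- all $\pi_\omega,a_\theta,\epsilon_\theta,c_\theta$ lie in $[1/\Lambda,\Lambda]$;
- $s_{\theta\omega}\ge1/\Lambda$ on $\mathcal R$.

Every $A$-game is $\Lambda$-bounded for some $\Lambda$. We write $\mathrm{poly}$ for a bound $\Lambda^{C}$, where $C$ may change between occurrences and depends only on $A$ and on the step-size exponent $\nu$ below. On $\mathcal R$, the quantities $x_{\theta\omega}$, $1-x_{\theta\omega}$, $\mu_{\theta\omega}$ and the moduli of strong concavity lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. The functions $\varphi_\theta$ and $v_\theta$ are $\mathrm{poly}$-Lipschitz.

## III. Repeated Kelly Game with Private Valuations

### A. Motivation: slicing with random loads

Suppose that a tenant with share $x$ gives its user $j$ the rate $g_jx$, where $g_j$ depends on the channel and the scheduler. Its α-fair objective is

$$\sum_jU_\alpha(g_jx)=\Big(\sum_jg_j^{1-\alpha}\Big)U_\alpha(x)+\text{a term independent of }x .$$

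The case $\alpha=1$ is the model of [5]. The coefficient of $U_\alpha$ depends on the current users, whom the other tenants do not observe. Tenants offering different services may choose different values of $\alpha$. This gives an $A$-game.

### B. Bidding algorithm

In round $t=1,2,\dots$, a state $\omega_t\sim\pi$ is drawn independently of the past. Each agent stores one bid per type, starting from any $z(1)\in\mathcal R$. Under OGD, each type $\theta\in\omega_t$ updates

$$z_\theta(t+1)=\Pi_{\mathcal R_\theta}\Big(z_\theta(t)+\gamma_\theta\,t^{-\nu}\big(\mu_{\theta\omega_t}(z(t))-1\big)\Big),\tag{4}$$

and the other bids are unchanged. Here $\Pi$ is the projection, $\nu\in(1/2,1)$ is fixed, and $\gamma_\theta>0$ is a personalized rate. Since $S_\omega=z_\theta/x_{\theta\omega}$, the update uses only the agent's own valuation, bid and share. The prior need not be known.

### C. Convergence guarantees

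**Theorem 1.** *Let $A$ be compatible. Every $A$-game has a unique BNE $z^*$, and under (4), $z(t)\to z^*$ almost surely. If the game is $\Lambda$-bounded and all $\gamma_\theta\in[1/\Lambda,\Lambda]$, then*

$$\mathbb E\,\|z(t)-z^*\|_2^2\le \Lambda^{C}\,t^{-\nu}\qquad\text{for all }t\ge1,$$

*where $C$ depends only on $A$ and $\nu$.*

By Markov's inequality and Lipschitz continuity, $z(t)$ is a $\tau$-BNE with probability at least $2/3$ once $t$ exceeds a polynomial in $\Lambda$ and $1/\tau$.

Fix any BNE $z^*$, and let $\mathcal R^+=\prod_\theta[\epsilon_\theta/2,2c_\theta]$. The first lemma is a standard stochastic approximation step.

**Lemma 1.** *The conclusions of Theorem 1 hold if there is a $C^1$ function $W$ on $\mathcal R^+$ such that:*

1. *$\nabla W$ is $\mathrm{poly}$-Lipschitz and $\|z-z^*\|_2^2/\mathrm{poly}\le W(z)\le\mathrm{poly}$;*
2. *$\partial_\theta W(z)$ has the sign of $z_\theta-z^*_\theta$;*
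3. *$\sum_\theta\gamma_\theta\pi_\theta\,\partial_\theta W(z)\,v_\theta(z)\le-W(z)/\mathrm{poly}$ on $\mathcal R$.*

*Proof.* If $z$ is a BNE, then (3) at $z$ and property 2 make each term in property 3 nonnegative. Hence $W(z)=0$ and $z=z^*$.

By property 2, projection onto $\mathcal R$ does not increase $W$. For $t\ge t_0=\mathrm{poly}$, the point in (4) lies in $\mathcal R^+$ before projection. Its expected displacement in coordinate $\theta$ is $\gamma_\theta\pi_\theta t^{-\nu}v_\theta(z(t))$. So $W_t=W(z(t))$ satisfies

$$\mathbb E[W_{t+1}\mid \omega_1,\dots,\omega_{t-1}]\le(1-t^{-\nu}/P)\,W_t+P\,t^{-2\nu}$$

for some $P=\mathrm{poly}$. By the Robbins–Siegmund theorem [10], almost surely $W_t$ converges and $\sum_t t^{-\nu}W_t<\infty$. The limit is therefore $0$.

Let $t_1=\lceil\max\{t_0,(2P)^{1/(1-\nu)}\}\rceil$ and $K=\max\{2P^2,\,t_1^{\nu}\sup W\}$. Then $\mathbb EW_t\le Kt^{-\nu}$ for $t\le t_1$. If this bound holds at some $t\ge t_1$, then

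$$\mathbb EW_{t+1}\le Kt^{-\nu}\Big(1-\frac{t^{-\nu}}{2P}\Big)\le Kt^{-\nu}\Big(1-\frac1t\Big)\le K(t+1)^{-\nu}.$$

Induction and property 1 give the rate. ∎

The next lemma treats $\min A\ge 1/2$. Replacing the maximum norm by an $\ell_p$ norm follows the smoothing approach of [11].

**Lemma 2.** *Let $\min A\ge1/2$ and $e_\theta=\ln(z_\theta/z^*_\theta)$. For some $p$ with $2\le p\le\mathrm{poly}$, the function $W=\|e\|_p^2$ satisfies the hypotheses of Lemma 1.*

*Proof.* For $e\neq0$,

$$\partial_\theta W=2\|e\|_p^{2-p}|e_\theta|^{p-1}\operatorname{sgn}(e_\theta)/z_\theta ,$$

and the Hessian of $e\mapsto\|e\|_p^2$ has norm at most $2(p-1)$. This gives properties 1 and 2.

Let $\xi\ge1/\mathrm{poly}$ be the smallest possible share, let $\bar D=\max\{2,\max A\}$, and let $E=\|e\|_\infty>0$. Since $\alpha_\theta\ge1/2$, we have $2D_{\theta\omega}-1\ge3x_{\theta\omega}$. Therefore

$$D_{\theta\omega}-|D_{\theta\omega}-1|=\min\{1,\,2D_{\theta\omega}-1\}\ge\xi .$$

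Integrate (1) and (2) along the segment from $\ln z^*$ to $\ln z$. On this segment, $\ln s_{\theta\omega}$ moves at speed at most $E$. Also, $\operatorname{sgn}(e_\theta)\ln M_\theta(z^*)\le0$ by (3). For $e_\theta\ne0$ we obtain

$$\operatorname{sgn}(e_\theta)\ln M_\theta(z)\le\bar D\,(E-|e_\theta|)-\xi E .$$

Put $\sigma=\xi/(2\bar D)$. If $|e_\theta|\ge(1-\sigma)E$, the right side is at most $-\xi E/2$, so $\operatorname{sgn}(e_\theta)v_\theta(z)\le-E/\mathrm{poly}$. For the remaining types, (3) gives

$$\operatorname{sgn}(e_\theta)v_\theta(z)\le|v_\theta(z)-v_\theta(z^*)|\le\mathrm{poly}\cdot E .$$

Some type has $|e_\theta|=E$. Hence there is $P=\mathrm{poly}$, independent of $p$, with

$$\sum_\theta\frac{\gamma_\theta\pi_\theta}{z_\theta}|e_\theta|^{p-1}\operatorname{sgn}(e_\theta)\,v_\theta(z)\le E^p\Big(-\frac1P+P(1-\sigma)^{p-1}\Big).$$

For $p=2+\sigma^{-1}\ln(2P^2)$, this is at most $-E^p/(2P)$. Since $\|e\|_p^p\le|\Theta|E^p$, the sum in property 3 is at most $-W/(P|\Theta|)$. ∎

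The following inequality is the main step for $\min A<1/2$. Its first half uses convexity in the opponents' bids, as in the socially concave games of [4], with weights that depend on the equilibrium. Its second half shows that logarithmic types fit into the same estimate for every $\alpha<1$.

**Lemma 3.** *Let $0\le\alpha<1$ and $A\subseteq\{\alpha,1\}$. Put $\lambda_\theta=\pi_\theta(z^*_\theta)^\alpha/a_\theta$. Let $\chi_\theta(y)=1$ if $\alpha_\theta=\alpha$, and $\chi_\theta(y)=y/z^*_\theta$ if $\alpha_\theta=1$. Then, for all $z\in\mathcal R$,*

$$\sum_\theta G_\theta\ge\frac{\|z-z^*\|_2^2}{\mathrm{poly}},\qquad\text{where }\ G_\theta=\lambda_\theta\,\chi_\theta(z_\theta)\,(z^*_\theta-z_\theta)\,v_\theta(z).$$

*Proof.* Starred quantities are evaluated at $z^*$. In this proof, let $e_\theta=z_\theta/z^*_\theta-1>-1$ and $y_\omega=S_\omega/S^*_\omega$. For types of both kinds, define

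$$T_{\theta\omega}=(z^*_\theta)^\alpha\,(x^*_{\theta\omega})^{1-\alpha}\,\Big(1-\frac1{y_\omega}\Big)(1+e_\theta-y_\omega).$$

In every state,

$$\sum_{\theta\in\omega}T_{\theta\omega}=(S^*_\omega)^{\alpha-1}\Big(1-\frac1{y_\omega}\Big)\sum_{\theta\in\omega}(z_\theta-y_\omega z^*_\theta)=\delta\,(S^*_\omega)^{\alpha-1}\frac{(y_\omega-1)^2}{y_\omega}\ge0 .$$

It therefore suffices to prove, for each type, that

$$G_\theta\ge\pi_\theta\,\mathbb E_\theta[T_{\theta\omega}]+e_\theta^2/\mathrm{poly}.\tag{5}$$

Fix $\theta$, drop the indices on $e,x,s,S,y$, and put $d=z_\theta-z_\theta^*$.

*Case $\alpha_\theta=\alpha$.* Strong concavity gives

$$-d\,v_\theta(z)\ge\varphi_\theta(z^*_\theta,z_{-\theta})-\varphi_\theta(z)+d^2/\mathrm{poly}.$$

We bound the three parts of this utility difference. First, the function $s\mapsto U_\alpha(z_\theta^*/(z_\theta^*+s))$ has the increasing derivative $-(z_\theta^*)^{1-\alpha}(z_\theta^*+s)^{\alpha-2}$. It is thus convex, and

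$$U_\alpha\Big(\frac{z^*_\theta}{z^*_\theta+s}\Big)\ge U_\alpha(x^*)-(x^*)^{1-\alpha}\,\frac{S-S^*-d}{S^*}.$$

Second, concavity of $U_\alpha$ gives

$$U_\alpha(x)\le U_\alpha(x^*)+(x^*)^{-\alpha}\,\frac{d-x^*(S-S^*)}{S}.$$

Third, by (3), the payment saved satisfies

$$d\ge a_\theta\,\mathbb E_\theta\big[(x^*)^{-\alpha}(1-x^*)\,d/S^*\big].$$

Together these yield

$$\varphi_\theta(z^*_\theta,z_{-\theta})-\varphi_\theta(z)\ge a_\theta\,\mathbb E_\theta\Big[(x^*)^{-\alpha}\big(d-x^*(S-S^*)\big)\Big(\frac1{S^*}-\frac1S\Big)\Big].$$

Since $d-x^*(S-S^*)=z_\theta^*(1+e-y)$, multiplying by $\lambda_\theta$ proves (5).

*Case $\alpha_\theta=1$.* Now $v_\theta(z)=a_\theta\mathbb E_\theta[1/z_\theta-1/S]-1$. By (3), replacing $v_\theta(z)$ with $v_\theta(z)-v_\theta(z^*)$ does not increase $G_\theta$. Hence

$$G_\theta\ge\pi_\theta(z^*_\theta)^\alpha\,\mathbb E_\theta\Big[e^2-e(1+e)\,x^*\Big(1-\frac1y\Big)\Big].$$

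With $q=(1+e)\big(1+e\,(x^*)^\alpha\big)>0$, this becomes

$$G_\theta-\pi_\theta\mathbb E_\theta[T_{\theta\omega}]\ge\pi_\theta(z^*_\theta)^\alpha\,\mathbb E_\theta\Big[e^2+(x^*)^{1-\alpha}\Big(1-\frac1y\Big)(y-q)\Big].$$

Both factors of $q$ lie between $1$ and $1+e$, and so does $\sqrt q$. Thus

$$\Big(1-\frac1y\Big)(y-q)=y+\frac qy-1-q\ge-(\sqrt q-1)^2\ge-e^2 .$$

Finally, $1-(x^*)^{1-\alpha}\ge(1-\alpha)(1-x^*)\ge1/\mathrm{poly}$, which proves (5). ∎

*Proof of Theorem 1.* If $\min A\ge1/2$, apply Lemmas 1 and 2. Otherwise $A\subseteq\{\alpha,1\}$ for some $\alpha<1/2$. Take

$$W(z)=\sum_\theta\frac{\lambda_\theta}{\gamma_\theta\pi_\theta}\int_{z^*_\theta}^{z_\theta}\chi_\theta(y)\,(y-z^*_\theta)\,dy .$$

On $\mathcal R^+$, this function is within a factor $\mathrm{poly}$ of $\|z-z^*\|_2^2$ and has properties 1 and 2 of Lemma 1. Property 3 follows from Lemma 3. ∎

### D. Limits of learning

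**Theorem 2.** *Suppose that $A$ is not compatible. There are constants $n$ and $\tau>0$, depending only on $A$, for which the following holds in $A$-games with $n$ agents, a correlated prior, $\delta=0$, all bid ranges equal to $[1,2]$, and $\Lambda=O(|\Theta|)$.*

1. *Finding a $\tau$-BNE is PPAD-hard.*
2. *For every $j$, some such game with $O(j)$ types has at least $2^j$ BNE.*

The proof is in Section V-A. The prior of these games can be sampled efficiently, so the repeated game can be simulated. Theorems 1 and 2 then give the classification.

**Corollary 1.** *All $A$-games have a unique BNE if and only if $A$ is compatible. Assume further that PPAD-hard problems have no randomized polynomial-time algorithm. If $A$ is not compatible, then no learning rule with polynomial-time updates reaches, in every $\Lambda$-bounded $A$-game, a $\tau$-BNE with probability $2/3$ at a prescribed round polynomial in $\Lambda$ and $1/\tau$. If $A$ is compatible, OGD does.*

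Outside the α-fair family, hardness needs neither correlation nor many agents.

**Theorem 3.** *Allow nondecreasing concave piecewise quadratic valuations and type-dependent bid ranges. Finding a $\tau$-BNE for inverse-polynomial $\tau$ is PPAD-hard, even with $\delta=0$, polynomially bounded parameters, and two agents whose types are independent and uniform.*

The proof is in Section V-B.

## IV. Conclusion

With private α-fair valuations, the behavior of the repeated Kelly auction over all priors depends on which fairness parameters are present. If all are at least $1/2$, or if at most one differs from $1$, OGD finds the unique equilibrium. In every other case, equilibrium can be non-unique and PPAD-hard. The logarithmic valuations of [5] are distinguished in this classification, since they can be combined with any one other α-fair valuation.

Several questions remain open. Theorem 2 uses a correlated prior, a binding minimum bid and a large constant number of agents. We do not know the classification for α-fair valuations under independent priors, for two agents, or without bid constraints.

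## V. Supplementary Material

### A. Proof of Theorem 2

Since $A$ is not compatible, it contains $\alpha<1/2$ and $\beta>\alpha$ with $\beta\ne1$.

We reduce from Pure-Circuit. An instance consists of nodes and gates, with each node the output of exactly one gate and the input of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to these rules:

- A NOT gate (one input) or NOR gate (two inputs) outputs $1$ if all inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-hard [12, Corollary 2.3].

**Step 1: ideal gates.** Fix an integer $k$ so large that

$$D_0:=\alpha+\frac{2-\alpha}{k+1}<\frac12,\qquad\text{and}\qquad \rho+\frac4k<1\ \text{ for each }\rho\in\{\alpha,\beta\}\text{ with }\rho<1 .$$

Put $g=1/D_0-1>1$, $h=1-1/\beta\neq0$, $h_-=\max\{0,-h\}$ and $u_*=1/(1+g)$. A number $u$ encodes the value $\operatorname{val}(u)=(u-h_-)/h$.

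Give node $i$ the threshold $\vartheta_i=3/4$ if it is the second output of a PURIFY gate, and $\vartheta_i=1/4$ otherwise. Define

$$f_i^{\rm in}(u)=\big[u_*-gh\,(\operatorname{val}(u)-\vartheta_i)\big]_+,\qquad f(u)=[1-gu]_+,\qquad f^{\rm out}(u)=[h_-+hu]_+ .$$

Before clipping, the first two maps have slope $-g$ and the third has slope $h$. Moreover, $\operatorname{val}(f^{\rm out}(u))=u$ for $u\in[0,1]$.

The map $f$ sends $[0,\infty)$ into $[0,1]$ and exchanges the two sides of its fixed point $u_*$. It multiplies the distance to $u_*$ by $g$ until an iterate equals $0$. After that, the iterates alternate between $0$ and $1$.

If $|\operatorname{val}(u)-\vartheta_i|\ge1/10$, then $f_i^{\rm in}(u)$ is at distance at least $\min\{u_*,g|h|/10\}$ from $u_*$. So a constant number $L\ge1$ of applications of $f$ brings it to $\{0,1\}$. We can therefore choose $L_i\in\{L,L+1\}$ so that $F_i=\operatorname{val}\circ f^{\rm out}\circ f^{L_i}\circ f_i^{\rm in}$ satisfies, for all such $u$,

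$$F_i(u)=\begin{cases}\mathbf 1\{\operatorname{val}(u)<\vartheta_i\}&\text{if }i\text{ is the output of NOT or NOR},\\ \mathbf 1\{\operatorname{val}(u)>\vartheta_i\}&\text{if }i\text{ is an output of PURIFY}.\end{cases}\tag{6}$$

For every $u$, we have $F_i(u)\in[0,1]$.

Below, $\Delta>0$ is a sufficiently small constant. The constants $B$ and $C$, and those hidden in $O(\cdot)$, depend only on $\alpha$, $\beta$ and $k$.

**Step 2: the game.** Let $K$ and $r\ge k$ be positive integers and let $\kappa\in(0,1)$ be rational, all chosen below. Put $N=Kr$ and $m=N+r$.

A *layer* is a set of $N$ types. Node $i$ has layers $X_{i,0},\dots,X_{i,L_i}$ with parameter $\alpha$, and a layer $Y_i$ with parameter $\beta$. Their *ideal maps* are, in this order, $f_i^{\rm in},f,\dots,f,f^{\rm out}$.

There are three groups of $N$ agents. The layers $X_{i,j}$ use the first or second group according to the parity of $j$, and the layers $Y_i$ use the third. A layer contains one type of each agent of its group.

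States are organized into *links* from a source layer to a target layer.

- A *small link* consists of all states with $k$ source types and one target type.
- A *large link* consists of all states with all $N$ source types and $r$ target types.

The states of a link have equal weights. The *exposure* of the link is the total weight of its states that contain a given target type. The corresponding weight for a source type is $k$ times the exposure in a small link, and $K$ times the exposure in a large one. We use the following links.

| Link | Kind | Exposure |
|---|---|---|
| $Y_{i'}\to X_{i,0}$, for each input $i'$ of the gate with output $i$ | small | $1$ |
| $X_{i,j-1}\to X_{i,j}$, for $1\le j\le L_i$ | small | $\kappa^j$ |
| $X_{i,L_i}\to Y_i$ | large | $\kappa^{L+2}\lceil m^{1-\alpha}\rceil$ |

Linked layers use different groups, so these are valid states. Normalizing the weights gives $\pi$.

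Consider the profile $\mathbf 1$, in which all bids equal $1$. A type with parameter $\rho$ in a state of size $\ell$ has $\mu_{\theta\omega}=a_\theta\,\ell^{\rho-1}(1-1/\ell)$. Compare the contribution of a type's outgoing links to $M_\theta(\mathbf 1)$ with that of its incoming links. The ratio is

- $O(\kappa)$ in $X_{i,j}$ for $j<L_i$;
- $O(K\kappa)$ in $X_{i,L_i}$;
- $O(\kappa^{-L-2}m^{\alpha-\beta})$ in $Y_i$, which has at most two outgoing links.

Choose $K\ge1/\Delta$, then $\kappa$ small, and then $r$ large. Because $\beta>\alpha$, this can be done so that, for every type,

$$\text{the outgoing links have total weight }\textstyle\sum_\omega w_{\theta\omega}\le\Delta\text{ at the profile }\mathbf 1.\tag{7}$$

Let $D_\theta=D_0$ for types with parameter $\alpha$, and $D_\theta=\beta$ for the others. The ideal map of the layer of $\theta$ has the form $u\mapsto[b_\theta+(1-1/D_\theta)u]_+$. Choose a rational $a_\theta$ with

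$$|\ln M_\theta(\mathbf 1)-\Delta D_\theta b_\theta|\le\Delta^2 .\tag{8}$$

Then $|\ln M_\theta(\mathbf 1)|\le B\Delta$ for a constant $B$.

Only finitely many local configurations occur. Hence the $a_\theta$ and the unnormalized weights come from a finite list independent of the circuit. The numbers of types and states, and the bound $\Lambda$, are linear in the number of nodes. There are $n=3N$ agents.

Write $z=\mathbf 1+\Delta u$ and call $u_\theta\ge0$ the *signal* of $\theta$. Let $y=1+\Delta\tilde u_\theta$ be the best response of $\theta$ to $z$.

**Step 3: signals are bounded.** We claim that there is a constant $C\ge|h|$ such that, for all $z\in\mathcal R$ and all $U\ge C$,

$$\max_\theta u_\theta\le U\quad\Longrightarrow\quad\max_\theta\tilde u_\theta\le U-2 .\tag{9}$$

We may assume $y>1$, so that $M_\theta(y,z_{-\theta})\ge1$.

Suppose first that $\alpha_\theta<1$. Every state has at least $k+1$ types, so all shares are at most $2/k$ and $D_{\theta\omega}<1$. By (1), $M_\theta$ decreases in all bids. Along the path from $\mathbf 1$ to $(y,\mathbf 1)$, the states of incoming links have $D_{\theta\omega}\ge d_0:=\min\{2/(k+1),\beta\}$. By (7), these states carry at least half of $M_\theta(\mathbf 1)$. Therefore

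$$1\le M_\theta(y,\mathbf 1)\le e^{B\Delta}\,\frac{1+y^{-d_0}}2 .$$

By concavity on $[1,2]$, we get $(1-2^{-d_0})(y-1)\le1-y^{-d_0}\le2B\Delta$. So $\tilde u_\theta=O(1)$.

Suppose next that $\alpha_\theta=\beta>1$. Then $1<D_{\theta\omega}\le\bar D:=\max\{\beta,2\}$, so $M_\theta$ increases in the other bids. It is also homogeneous of degree $-1$. Take $C>2B$ and $B\Delta\le1$, so that $Z:=1+\Delta U>1+2B\Delta\ge e^{B\Delta}$. Then

$$1\le M_\theta(y,Z\mathbf 1)=\frac{M_\theta(y/Z,\mathbf 1)}{Z}\le\frac{e^{B\Delta}}{Z}\max\big\{1,(Z/y)^{\bar D}\big\}.$$

Hence $y^{\bar D}\le e^{B\Delta}Z^{\bar D-1}$. The weighted AM–GM inequality gives $\tilde u_\theta\le U-(U-2B)/\bar D$.

In both cases, (9) holds for a large enough $C$. We now also require $C\Delta<1$.

**Step 4: best responses follow the ideal maps.** Let $I_\theta$ be the mean signal over the source layers of the incoming links of $\theta$. Suppose that all signals are at most $C$.

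Along any direction of maximum norm at most $1$, the first two derivatives of $\ln z_\theta$, $\ln s_{\theta\omega}$ and $\ln S_\omega$ are bounded by $1$ on $\mathcal R$. The second derivative of $\ln M_\theta$ is therefore $O(1)$, whatever the sizes and weights of the states. By (1) and (2),

$$\ln M_\theta(z)=\ln M_\theta(\mathbf 1)+\Delta\sum_{\omega\ni\theta} w_{\theta\omega}\big(-D_{\theta\omega}u_\theta+(D_{\theta\omega}-1)\,\bar u_{\omega\setminus\theta}\big)+O(\Delta^2).$$

Here the coefficients are evaluated at $\mathbf 1$, and $\bar u_{\omega\setminus\theta}$ is the mean signal of the other types in $\omega$.

By (7), the outgoing links contribute $O(\Delta)$ to the sum. On small incoming links, $D_{\theta\omega}=D_0$, and $\bar u_{\omega\setminus\theta}$ averages to $I_\theta$ by symmetry. On a large incoming link, $D_{\theta\omega}=\beta+O(1/m)$ and $\bar u_{\omega\setminus\theta}=I_\theta+O(1/K)$. With (8), this gives

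$$\ln M_\theta(z)=\Delta D_\theta\Big(b_\theta+\big(1-\tfrac1{D_\theta}\big)I_\theta-u_\theta+O(\Delta)\Big).$$

By (9), $\tilde u_\theta\le C$. So this formula also applies with $\tilde u_\theta$ in place of $u_\theta$, and $y<2$. At the best response, $\ln M_\theta\le0$, with equality if $\tilde u_\theta>0$. Hence

$$\tilde u_\theta=\Big[b_\theta+\big(1-\tfrac1{D_\theta}\big)I_\theta\Big]_++O(\Delta).\tag{10}$$

**Step 5: decoding.** Each utility is strongly concave in its own bid, with a modulus independent of the circuit. So there is a constant $\tau>0$ such that every $\tau$-BNE satisfies $|u_\theta-\tilde u_\theta|\le\Delta$ for all $\theta$.

In such a profile all signals are below $C$. Otherwise, (9) with $U=\max_\theta u_\theta$ would give $U\le U-2+\Delta$. Thus (10) applies, and the mean signal of each layer obeys its ideal map up to $O(\Delta)$.

Let $y_i$ be the value encoded by the mean signal of $Y_i$, and let $I_i$ be the mean signal entering $X_{i,0}$. Each node has at most $L+3$ layers, and the ideal maps are Lipschitz. For small $\Delta$, we therefore have

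$$|y_i-F_i(I_i)|\le1/100 .\tag{11}$$

In particular, $y_i\ge-0.01$. Since $\operatorname{val}$ is affine, $\operatorname{val}(I_i)$ is the mean of the values of the gate's inputs.

Assign $0$ to node $i$ if $y_i\le0.1$, assign $1$ if $y_i\ge0.9$, and assign $\bot$ otherwise. We check the gates using (6) and (11).

- For NOT and NOR, if all inputs are assigned $0$, their mean value is at most $0.1$, and the output is $1$. If some input is assigned $1$, the mean is at least $0.445$, and the output is $0$.
- For PURIFY, an input assigned $0$ or $1$ is copied to both outputs. In general, an input value of at least $0.35$ makes the first output $1$, and one of at most $0.65$ makes the second output $0$.

The assignment solves the circuit, which proves part 1.

**Step 6: multiple equilibria.** Take two NOT gates that feed each other, and fix one of the two Boolean solutions. For each layer $Y_i$, take the interval of signals in $[0,C]$ whose encoded value is within $1/100$ of the chosen bit. For the layers $X_{i,0},X_{i,1},\dots$ in turn, take the points of $[0,C]$ that lie within the error bound of (10) of the ideal image of the preceding interval.

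By (9) and (10), these compact intervals are nonempty. By the estimate that gave (11), the best-response map sends their product, with one factor per type, into itself. Brouwer's theorem gives a BNE in this product.

The two Boolean solutions give disjoint products, and hence two BNE. A disjoint union of $j$ copies has at least $2^j$ BNE. ∎

### B. Proof of Theorem 3

For every $c>0$, finding an $m^{-c}$-well-supported Nash equilibrium of an $m\times m$ game with payoffs in $[0,1]$ is PPAD-hard [13]. By the usual block symmetrization, so is the following problem. Given a cost matrix $B\in[0,1]^{m\times m}$, find a probability vector $p$ such that

$$p_j>0\quad\Longrightarrow\quad(Bp)_j\le\min_l\,(Bp)_l+1/m .\tag{12}$$

Notation in this subsection is local, and the constants in $O(\cdot)$ are absolute. Put $Q_{jl}=1+B_{jl}/(2m)$. Let $\zeta=c_0/m^3$ for a small absolute constant $c_0$, and let $\Delta=\zeta^3$ and $\tau=\zeta^{12}$.

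**Bid ranges.** Agent 1 has types $j=0,\dots,m$, and agent 2 has types $k=1,\dots,m$. Types are independent and uniform. The bids are

$$z_j=\bar z_j(1+\Delta u_j),\quad\bar z_j=\zeta(1+j/m),\qquad y_k=\bar y_k(1+\Delta u'_k),\quad\bar y_k=1+k/m .$$

The ranges are given by $u_j,u'_k\in[0,2]$, except that $u_0=0$ is fixed. The valuation of type $0$ is thus irrelevant.

Let $w_k=1/\bar y_k$ and $W_j=\sum_{k\ge j}w_k$, with $W_{m+1}=0$. For $k,l\ge1$, define

$$P_{kl}=\frac{W_kQ_{kl}-W_{k+1}Q_{k+1,l}}{2m\,w_k}=\frac1{2m}\Big(1+\frac{W_kB_{kl}-W_{k+1}B_{k+1,l}}{2m\,w_k}\Big).$$

Since $W_k\le m$ and $w_k\ge1/2$, we have $P_{kl}\in[0,1/m]$. Put $P_{k0}=1-\sum_{l\ge1}P_{kl}$, so that $P$ is a stochastic matrix. Telescoping gives

$$\sum_{k\ge j}w_k\,(Pu)_k=\frac{W_j}{2m}\,(Qu)_j .\tag{13}$$

**Valuations of agent 1.** Type $j\ge1$ has $V(x)=a_j\min\{x,\bar x_j\}$, where $\bar x_j=\bar z_j/(\bar z_j+\bar y_j-\frac1{2m})$. Throughout the bid ranges, its share is below $\bar x_j$ against the types $k\ge j$, and above $\bar x_j$ against the others.

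Its expected marginal value $M_j$ is therefore proportional to $\sum_{k\ge j}y_k/(z_j+y_k)^2$. At zero signals, term $k$ equals $w_k(1+O(\zeta))$. The signals multiply it by $1-\Delta(u'_k+O(\zeta))$. Choose $a_j$ so that $M_j=1+\Delta/(2m)$ at zero signals. Then

$$M_j=1+\Delta\Big(\frac1{2m}-\frac1{W_j}\sum_{k\ge j}w_ku'_k+O(\zeta)\Big).\tag{14}$$

**Valuations of agent 2.** Fix $k$. For $l=0,\dots,m$, put $x_l=\bar y_k/(\bar y_k+\bar z_l)$ and $n_l=x_l(1-x_l)$. Let $q$ be the probability vector with $q_l\propto\bar z_l/(\bar z_l+\bar y_k)^2$, so that $1/q_l=O(m)$.

The share of type $k$ against type $l$ is $x_l+\Delta n_l(u'_k-u_l+O(\Delta))$. It lies in the window of half-width $3\Delta n_l$ around $x_l$. These windows are disjoint, because the gaps between the $x_l$ are of order $\zeta/m$.

Let $H$ be continuous with $H(0)=1$, constant outside the windows, and of slope $-P_{kl}/(\zeta q_ln_l)$ in window $l$. Its total decrease is $O(m\Delta/\zeta)=O(\zeta)$. Give type $k$ a valuation whose derivative is proportional to $H$. This valuation is increasing, concave and piecewise quadratic.

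Scale it so that the expected marginal value $M'_k$ equals $1$ at zero signals. Since $M'_k$ is proportional to $\sum_lq_l(1+O(\Delta))\,H\big(y_k/(y_k+z_l)\big)$, we get

$$M'_k=1-\frac\Delta\zeta\Big(u'_k-(Pu)_k+O(\zeta)\Big).\tag{15}$$

**Decoding.** On its range, each nontrivial utility is strongly concave with an absolute modulus. In a $\tau$-BNE, every signal is therefore within $O(\sqrt\tau/(\zeta\Delta))\le\zeta$ of its best-response signal.

Since $(Pu)_k\in[0,2]$, equation (15) gives $u'_k=(Pu)_k+O(\zeta)$. By (13) and (14), throughout the range of type $j$,

$$M_j=1+\frac\Delta{2m}\Big(1-(Qu)_j+O(m\zeta)\Big),$$

where $u$ is the vector of signals in the given $\tau$-BNE.

If $u_j>\zeta$, the best response of $j$ exceeds its minimum bid, so $u_j\le(Qu)_j\le1+O(m\zeta)$. Consequently no best response of agent 1 is at its budget, and $(Qu)_l\ge1-O(m\zeta)$ for all $l\ge1$. In particular, $\sum_lu_l\ge1/2$.

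Whenever $u_j>\zeta$, it follows that

$$(Bu)_j-(Bu)_l=2m\big((Qu)_j-(Qu)_l\big)\le O(m^2\zeta)\qquad\text{for all }l .$$

Set the entries $u_j\le\zeta$ to zero and normalize. For small $c_0$, the resulting vector satisfies (12). All data of the game are rational and polynomially bounded, which completes the reduction. ∎
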